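# Single-Way Maximum-Lifetime Broadcast with Directional Antennas: Hardness Beyond Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A wireless broadcast lasts until the first transmitting node exhausts its battery. We study how well this lifetime can be maximized over a single routing tree, when antennas are directional and a node pays for the links to its children. This *single-way* setting was left open by Lewin-Eytan, Naor and Orda. A 5-approximation has since been found, while the best lower bound we know of is the factor 2 that follows from Hamiltonian Path.

First, we prove that no polynomial-time algorithm achieves a ratio below $5/2$, unless P = NP. This holds in general (not necessarily geometric) networks with symmetric link powers, two battery values and four power levels. Next, under the same assumption, we rule out an additive error of $\beta$ times the most expensive link that a node can afford, for every constant $\beta<2$.

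Both bounds follow from one gap theorem for spanning arborescences. For every fixed integer $k\ge2$, with arc weights in $\{0,k-1,k\}$, it is NP-hard to tell whether the least possible maximum weighted out-degree is at most $k(k-1)$ or at least $k(k-1)+2k-1$. Our instances are *hub digraphs*, in which every strong component has a node that reaches the rest of the component at no cost. On this class the gap is exact: for integer weights at most $k$, an additive error of $2k-1$ is achievable in polynomial time.

## 1 Introduction

In a network of battery-operated nodes, the lifetime of a routing tree is determined by the node that drains first. With directional antennas, every recipient requires a separate transmission, so the consumption of a node is a sum over its links. Maximizing the lifetime thus amounts to finding a tree that obeys weighted degree bounds.

Lewin-Eytan, Naor and Orda [13] studied this problem for *two-way* communication, where both endpoints pay for a link. For uniform powers, they adapted the algorithm of Fürer and Raghavachari [10] so as to exceed each degree bound by at most one. For non-uniform powers, they obtained an $O(\log n)$-approximation for spanning trees and an $O(\log^2 n)$-approximation for Steiner trees. Constant factors were later given by Fukunaga and Nagamochi [9]. The algorithms of [13] do not apply to *single-way* communication, where only the sender pays, and that case was posed there as an open direction.

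In this work, we ask how much of the above can be achieved for single-way broadcast, that is, when all nodes are terminals. This is the problem of finding a spanning arborescence with bounded weighted out-degrees. Elkin et al. [7] gave a logarithmic approximation. Nutov [15] showed how to meet the bounds within a factor of 5, and Nutov and Segal [16] applied his results to lifetime problems. For unit weights, Bansal, Khandekar and Nagarajan [4] exceed the bounds by at most an additive 2.

The known lower bounds stop at an error of one link, and hence at a ratio of 2. Hamiltonian Path makes it hard to distinguish out-degree one from out-degree two. Ghodsi et al. [11] proved hardness within $2-\epsilon$ for undirected weighted degrees in metric graphs. On acyclic digraphs, the problem is makespan minimization on unrelated machines. There, Lenstra, Shmoys and Tardos [12] achieve an additive error of one job, and hence ratio 2, and they prove that ratios below $3/2$ are NP-hard. Recently, Azar, Panigrahi and Vardi [3] raised the lower bound to $2-\epsilon$, assuming the Almost-Exponential Time Hypothesis. It is thus natural to hope for an error of one link, and a ratio of 2, in single-way broadcast as well.

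We show that neither is possible unless P = NP. No ratio below $5/2$ can be achieved in polynomial time, and neither can an additive error of $\beta$ links for any constant $\beta<2$. To our knowledge, these are the first lower bounds for the problem that exceed ratio 2 and an error of one link. As in [13], the network is a general graph with symmetric powers, and we do not require the powers to arise from points in the plane.

The proof shows that the error caused by cycles and the error caused by scheduling can be forced *at the same node*. We build clusters whose hub can be reached only by traversing one of several long paths. Once reached, the hub serves the rest of its cluster for free. The choice of a path therefore charges one arc to each of arbitrarily many nodes, and we let these nodes be the machines of hard scheduling instances. The difficulty is that a good solution must also choose paths, and its charged machines are then useless. Accordingly, we let groups of scheduling instances share a pool of backup nodes. If the input formula is satisfiable, at most one instance of each group is charged, and the pool takes over its jobs. Otherwise, all the instances of some group are charged, and together they overload the pool.

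We also show that the construction loses nothing on the class of digraphs that it produces, which we call hub digraphs (Definition 3). Our results appear in Table 1, where all lower bounds assume P ≠ NP.

| Setting | Measure | Earlier lower bound | Our lower bound | Upper bound |
|---|---|---|---|---|
| Single-way broadcast | ratio | 2 | $5/2$ | 5 [15] |
| Single-way broadcast | additive error, in links | 1 | 2 | – |
| Hub digraphs, weights in $\{0,1,2\}$ | ratio | – | $5/2$ | $5/2$ (this work) |
| Hub digraphs, integer weights at most $k$, $k\ge2$ | additive error | – | $2k-1$ | $2k-1$ (this work) |

*Table 1: A lower bound $c$ means that no constant guarantee smaller than $c$ is possible in polynomial time.*

Section 2 defines the model, and Section 3 relates it to a problem on digraphs. In Section 4, we prepare two hard problems, which are combined in Section 5 to give the lower bounds. Section 6 presents the matching algorithm for hub digraphs, and Section 7 concludes.

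## 2 The Single-Way Environment: Model & Problem Formulation

A network is a connected undirected graph $G=(V,E,b,p)$ with a root $r$. Node $v$ has a battery $b(v)>0$. Transmitting over an edge $e$, in either direction, consumes power $p(e)\ge1$ at the sender. A *broadcast tree* is a spanning tree $T$ of $G$ rooted at $r$. The *load* of a node is

$$\mathrm{wout}_T(v)=\sum_{u \text{ is a child of } v \text{ in } T}p(v,u).$$

**Definition 1.** The lifetime of $T$ is the minimum of $b(v)/\mathrm{wout}_T(v)$ over all nodes of positive load. A $\rho$-approximation returns a broadcast tree whose lifetime is at least $1/\rho$ times the maximum.

The lifetime is a real number, so our bounds do not depend on rounding it to a whole number of transmissions.

A tree has lifetime at least $\sigma$ exactly when the load of every node $v$ is at most $B(v)=b(v)/\sigma$. Such a tree never has $v$ transmit over an edge of power greater than $B(v)$. We denote by $p_{\max}(v)$ the largest power of an edge at $v$ that does not exceed $B(v)$, or zero if there is no such edge.

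**Definition 2.** Let $\alpha\ge1$ and $\beta\ge0$ be constants. An *$(\alpha,\beta)$-algorithm* receives a network and a target lifetime $\sigma$. Whenever a broadcast tree of lifetime at least $\sigma$ exists, it returns a broadcast tree $T$ with

$$\mathrm{wout}_T(v)\le\alpha B(v)+\beta\,p_{\max}(v)\qquad\text{for all } v\in V.$$

This is the type of guarantee used in [13], with the additive term measured in links. Note that a $\rho$-approximation is a $(\rho,0)$-algorithm.

## 3 The Weighted Bounded Out-Degree Arborescence Problem

Our reduction is easier to describe in a digraph, where arcs can have weight zero and all nodes have the same bound.

**WBD-A Problem:** We are given a digraph $D$ without loops or parallel arcs, non-negative integer arc weights $w$, and a root $r$ from which every node is reachable. The load of a node in a spanning arborescence rooted at $r$ is the total weight of its outgoing arcs. The goal is to minimize the maximum load, and the optimal value is denoted by $\mathrm{OPT}(D)$.

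Throughout the paper, $k\ge2$ is a fixed integer and

$$C=k(k-1).$$

Note that $C\ge k$. The following theorem shows that symmetric powers do not make the problem easier, since a weak battery can block one direction of a link.

**Theorem 1.** *Let $\alpha\ge1$ and $\beta\ge0$ satisfy*

$$\alpha C+\beta k<C+2k-1. \tag{1}$$

*Suppose there is a polynomial-time $(\alpha,\beta)$-algorithm for networks with two battery values and at most four power levels. Then, for digraphs with weights in $\{0,k-1,k\}$, one can distinguish in polynomial time between $\mathrm{OPT}(D)\le C$ and $\mathrm{OPT}(D)\ge C+2k-1$.*

**Proof.** Let $\gamma>0$ be the difference between the two sides of (1). Let $n$ be the number of nodes of $D$, and set $M=n\lceil 9/\gamma\rceil$. Since $C\ge k$, inequality (1) gives $(\alpha-1+\beta)k<2k-1$, and therefore $\alpha+\beta<3$.

We build a network $G$ as follows. Each node $v$ is replaced by two nodes $v^-$ and $v^+$, joined by an edge of power 1. Each arc $(u,v)$ is replaced by an edge $\{u^+,v^-\}$ of power $3+Mw(u,v)$. The batteries are $b(v^-)=1$ and $b(v^+)=MC+3n$. The root is $r^+$, and the target lifetime is 1. There are two battery values and at most four power levels, and we have $p_{\max}(v^-)=1$ and $p_{\max}(v^+)\le Mk+3$.

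Call a broadcast tree *acceptable* if every $v^-$ has load less than 3, and every $v^+$ has load less than $M(C+2k-1)$.

Assume that $D$ has an arborescence with all loads at most $C$. Replace each of its arcs $(u,v)$ by the path $u^+,v^-,v^+$, and make $r^-$ a child of $r^+$. In the resulting tree, each $v^-$ has load at most 1, and each $v^+$ has load at most $MC+3(n-1)+1$. Its lifetime is thus at least 1. Hence, in the tree returned by the algorithm, each $v^-$ has load at most $\alpha+\beta<3$, and each $v^+$ has load at most

$$\alpha(MC+3n)+\beta(Mk+3)<M(\alpha C+\beta k)+9n\le M(C+2k-1).$$

That is, the algorithm returns an acceptable tree.

Conversely, let $T$ be any acceptable tree. The only possible child of $v^-$ is $v^+$, since all other edges at $v^-$ have power at least 3. All neighbors of $v^+$ are nodes of the form $u^-$. Hence, for $v\ne r$, the parent of $v^+$ is $v^-$. The parent of $v^-$ is then a node $u^+$ such that $(u,v)$ is an arc of $D$. These arcs form a spanning arborescence of $D$, in which the load of $u$ is at most $\mathrm{wout}_T(u^+)/M<C+2k-1$.

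Thus, we can distinguish the two cases by running the algorithm for its allotted time and checking whether it returns an acceptable tree. $\square$

The hard digraphs that we construct belong to the following class.

**Definition 3.** A *hub* of a strongly connected component $K$ is a node of $K$ from which all of $K$ is reachable over arcs of weight zero. A *hub digraph* is an instance of WBD-A in which every strongly connected component has a hub.

For example, every acyclic instance is a hub digraph.

## 4 Two Sources of Hardness

We prepare a scheduling problem that remains hard when some jobs may be dropped, and a selection problem that will decide which machines are charged. Both are derived from Label Cover.

### 4.1 Label Cover

An instance of Label Cover consists of a bipartite graph $(X,Y,F)$ with $F\neq\emptyset$, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f\in F$. A labeling $\lambda:X\cup Y\to\Sigma$ *satisfies* the edge $f=(x,y)$ if $\pi_f(\lambda(x))=\lambda(y)$.

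We use the following standard consequence of the PCP theorem [1, 2] and the parallel repetition theorem [17]. The degree bound is obtained by starting from the bounded-occurrence formulas of Feige [8].

**Theorem 2** ([1, 2, 8, 17])**.** *For every $\delta>0$ there are integers $s,d$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a Label Cover instance, with $|\Sigma|=s$ and all degrees between 1 and $d$, such that the following holds. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies fewer than $\delta|F|$ edges.*

### 4.2 Scheduling with Dropped Jobs

A *scheduling instance* has a set of machines and a set $J$ of jobs. Each job is eligible on some of the machines, and has a weight on each of them. A *partial schedule* assigns some of the jobs to eligible machines and *drops* the others. The load of a machine is the total weight of the jobs assigned to it.

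For $k=2$, the next lemma is the $3/2$ gap of [12], in a form that tolerates dropped jobs. The tests indexed by subsets in its proof follow the standard reduction from Label Cover to Set Cover, which goes back to Lund and Yannakakis [14].

**Lemma 1.** *For every $k\ge2$ there are a constant $\eta>0$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a scheduling instance, with $J\ne\emptyset$ and weights in $\{k-1,k\}$, such that:*

1. *If $\varphi$ is satisfiable, all jobs can be scheduled with loads at most $C$.*
2. *Otherwise, every partial schedule with loads at most $C+k-2$ drops at least $\eta|J|$ jobs.*

**Proof.** Apply Theorem 2 with $\delta=1/(2(k-1)^2)$, and let $\ell=d2^s$.

For each edge $f=(x,y)$ and each subset $Z\subseteq\Sigma$, we create a job $(f,Z)$, called a *test*. The test is *served* by the pairs $(x,a)$ with $\pi_f(a)\in Z$, and by the pairs $(y,a)$ with $a\notin Z$. Each pair serves at most $\ell$ tests, and we number them arbitrarily.

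For each vertex $v\in X\cup Y$, we create a machine $g_v$, called its *gate*. For each label $a\in\Sigma$, we create a *chain* $(v,a)$ of machines $m_1,\dots,m_\ell$. Each $m_t$ comes with $k-1$ jobs of its own, called its *residents*. Eligibility is defined as follows.

- The $t$-th test served by $(v,a)$, if it exists, is eligible on $m_t$ with weight $k-1$.
- The residents of $m_t$ are eligible on $m_t$ with weight $k$.
- For $t<\ell$, the residents of $m_t$ are also eligible on $m_{t+1}$ with weight $k-1$.
- The residents of $m_\ell$ are also eligible on $g_v$ with weight $k$.

Assume first that a labeling $\lambda$ satisfies all edges. In each chain $(v,\lambda(v))$, move all residents one step forward, so that those of the last machine go to the gate. In all other chains, leave the residents on their own machines. For an edge $f=(x,y)$ we have $\pi_f(\lambda(x))=\lambda(y)$, so each test $(f,Z)$ is served by $(x,\lambda(x))$ or by $(y,\lambda(y))$. Assign it to its eligible machine in that chain.

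A machine in a shifted chain now holds at most $k-1$ residents of its predecessor and one test, each of weight $k-1$. Every other machine, including every gate, holds $k-1$ jobs of weight $k$. All loads are thus at most $C$.

Assume now that $\varphi$ is unsatisfiable, and consider a partial schedule with loads at most $C+k-2$. We use two observations.

(i) A machine that holds all its own residents holds no other job, since its load would be at least $C+k-1$.

(ii) A gate holds at most $k-1$ jobs, since $k$ jobs would weigh $C+k$.

Let $L(v)$ be the set of labels $a$ such that $g_v$ holds a resident of the last machine of chain $(v,a)$. By (ii), $|L(v)|\le k-1$.

Call $v$ *clean* if no resident of its chains is dropped. We claim that if $v$ is clean and a test is assigned to chain $(v,a)$, then $a\in L(v)$. Indeed, suppose that the test is on $m_t$. By (i), some resident of $m_t$ is not on $m_t$. As it is not dropped, it has moved one step forward. If $t<\ell$, we apply (i) to $m_{t+1}$ in the same way. Continuing along the chain, we find a resident of $m_\ell$ on the gate, which proves the claim.

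Call an edge *clean* if both its endpoints are clean and none of its tests is dropped. For a clean edge $f=(x,y)$, consider the test $(f,L(y))$. It is not on a chain $(y,a)$, since this requires $a\notin L(y)$, contrary to the claim. It is therefore on a chain $(x,a)$ with $\pi_f(a)\in L(y)$, and the claim gives $a\in L(x)$.

Label each vertex $v$ independently by a uniformly random element of $L(v)$, or arbitrarily if $L(v)$ is empty. Each clean edge is then satisfied with probability at least $1/(k-1)^2$. By Theorem 2, the number of clean edges is less than $(k-1)^2\delta|F|=|F|/2$. A dropped job prevents at most $d$ edges from being clean, so at least $|F|/(2d)$ jobs are dropped.

Finally, $|X|+|Y|\le2|F|$, and hence $|J|\le\big(2^s+2s\ell(k-1)\big)|F|$. The lemma follows with

$$\eta=\frac{1}{2d\big(2^s+2s\ell(k-1)\big)}.\qquad\square$$

### 4.3 Conflicting Choices

A *selection instance of order $q$* consists of a set $X$, an alphabet $\Sigma$, and a family $\mathcal R$ of *conflicts*. Each conflict is a $q$-tuple $((x_1,a_1),\dots,(x_q,a_q))$ of pairs from $X\times\Sigma$. A selection $\lambda:X\to\Sigma$ *activates* position $i$ of this conflict if $\lambda(x_i)=a_i$.

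The next lemma is a form of the known hardness of vector scheduling and of congestion minimization within any constant factor; see Chekuri and Khanna [5] and Chuzhoy and Naor [6]. We include a short proof of the version that we need.

**Lemma 2.** *For every integer $q\ge2$ there is a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a selection instance of order $q$, such that:*

1. *If $\varphi$ is satisfiable, some selection activates at most one position of each conflict.*
2. *Otherwise, every selection activates all $q$ positions of some conflict.*

**Proof.** Apply Theorem 2 with $\delta=1/q$. Consider every vertex $y\in Y$, every sequence of edges $f_1,\dots,f_q$ at $y$, where $f_i=(x_i,y)$, and every sequence of labels $a_1,\dots,a_q$ for which the values $\pi_{f_i}(a_i)$ are pairwise distinct. For each such choice, create the conflict $((x_1,a_1),\dots,(x_q,a_q))$. There are at most $|Y|(ds)^q$ conflicts.

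Suppose that $\lambda$ satisfies all edges. Every activated position $i$ has $\pi_{f_i}(a_i)=\lambda(y)$, so a conflict has at most one such position.

Suppose, on the other hand, that a selection $\lambda$ activates no conflict in full. Then, for each $y$, the values $\pi_f(\lambda(x))$ over the edges $f=(x,y)$ include at most $q-1$ distinct labels. Giving $y$ the most frequent of them satisfies at least $|F|/(q-1)>\delta|F|$ edges in total. Hence, $\varphi$ is satisfiable. $\square$

## 5 The Lower Bound

### 5.1 The Construction

Given $\varphi$, let $I$ be the scheduling instance of Lemma 1, with job set $J$ and constant $\eta$. Set

$$q=\lfloor k/\eta\rfloor+1,$$

and let $(X,\Sigma,\mathcal R)$ be the selection instance of order $q$ that Lemma 2 produces from the same formula.

For each conflict $R\in\mathcal R$ and each position $i\in\{1,\dots,q\}$, we take a separate copy $I_{R,i}$ of $I$. We say that this copy and its machines are *owned* by the $i$-th pair of $R$.

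The digraph $D$ has a root $r$, a node for every machine and every job of every copy, and a node $h_x$ for every $x\in X$. In addition, it has a *backup* node $z_{R,j}$ for every conflict $R$ and every $j\in J$. Its arcs are of four kinds.

1. **Scheduling arcs.** Within each copy, there is an arc from a machine to each job eligible on it, whose weight is the weight of that job on that machine.

2. **Backup arcs.** Each $z_{R,j}$ has an incoming arc of weight 0 from $r$. For each position $i$, it has an outgoing arc of weight $k$ to job $j$ of $I_{R,i}$.

3. **Path arcs.** For each pair $(x,a)$, list all the machines that it owns, in any order, as $u_1,\dots,u_t$. Add the path
$$Q(x,a):\quad r\to u_1\to u_2\to\dots\to u_t\to h_x .$$
Its first arc has weight 0, and each of its other arcs has weight $k$. If the pair owns no machine, the path is the single arc $(r,h_x)$ of weight 0, which is included only once for each $x$.

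4. **Hub arcs.** There is an arc of weight 0 from $h_x$ to every machine owned by a pair of the form $(x,a)$.

For fixed $k$, the construction takes polynomial time. All weights are in $\{0,k-1,k\}$, and every node is reachable from $r$.

For each $x$, the node $h_x$ and the machines on the paths $Q(x,\cdot)$ form a strongly connected component with hub $h_x$. Indeed, these nodes are mutually reachable, and the arcs leaving this set enter jobs, which have no outgoing arcs. Every other component is a single node. Thus, $D$ is a hub digraph.

### 5.2 Analysis

**Claim 1.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}(D)\le C$.*

**Proof.** Let $\lambda$ be a selection that activates at most one position of each conflict. Take the paths $Q(x,\lambda(x))$ for all $x\in X$. Attach each remaining machine by its hub arc, and attach the backup nodes to $r$.

It remains to attach the jobs. If position $i$ of $R$ is activated, attach each job $j$ of $I_{R,i}$ to $z_{R,j}$. Otherwise, attach the jobs of $I_{R,i}$ to its machines according to the schedule in Lemma 1(1). The result is a spanning arborescence.

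A machine on a chosen path has no job, so its load is $k\le C$. Any other machine has no outgoing path arc in the arborescence, so its load is at most $C$. A backup node has at most one child, and hence load at most $k$. All other nodes have load zero. $\square$

**Claim 2.** *If $\varphi$ is unsatisfiable, then $\mathrm{OPT}(D)\ge C+2k-1$.*

**Proof.** As the weights are integers, it suffices to rule out a spanning arborescence $T$ with all loads at most $C+2k-2$.

Fix $x\in X$, and trace the path of $T$ from $r$ to $h_x$ backwards. Its last arc is the last arc of some $Q(x,a)$. A machine on $Q(x,a)$ has only two incoming arcs in $D$: one from its predecessor on $Q(x,a)$, and one from $h_x$. The latter cannot lie on a simple path that ends at $h_x$. Therefore, $T$ contains all of $Q(x,a)$, and we set $\lambda(x)=a$.

By Lemma 2(2), the selection $\lambda$ activates all positions of some conflict $R$. Consider any of the copies $I_{R,1},\dots,I_{R,q}$. Each of its machines has an outgoing path arc of weight $k$ in $T$. Hence, the scheduling arcs of $T$ in this copy form a partial schedule with loads at most $C+k-2$. By Lemma 1(2), this schedule drops at least $\eta|J|$ jobs. The parent of each dropped job must be a backup node of $R$.

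Summing over the $q$ copies, the $|J|$ backup nodes of $R$ have at least $q\eta|J|>k|J|$ children. One of them thus has at least $k+1$ children, and its load is at least $k(k+1)=C+2k$. This is a contradiction. $\square$

The two claims give our gap theorem.

**Theorem 3.** *For every fixed integer $k\ge2$, it is NP-hard to distinguish between*

$$\mathrm{OPT}(D)\le k(k-1)\qquad\text{and}\qquad\mathrm{OPT}(D)\ge k(k-1)+2k-1,$$

*even for hub digraphs with weights in $\{0,k-1,k\}$.*

### 5.3 Maximum Lifetime Inapproximability

We now return to the wireless model.

**Theorem 4.** *Unless P = NP, single-way broadcast has none of the following in polynomial time, even on networks with two battery values and at most four power levels:*

1. *an $(\alpha,\beta)$-algorithm, where $(\alpha-1)(k-1)+\beta<2-1/k$ for some integer $k\ge2$;*
2. *a $\rho$-approximation of the maximum lifetime, for a constant $\rho<5/2$;*
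3. *a $(1,\beta)$-algorithm, for a constant $\beta<2$.*

**Proof.** The condition in part 1 is inequality (1), rearranged and divided by $k$. Part 1 thus follows from Theorems 1 and 3. For $k=2$, the condition reads $\alpha+\beta<5/2$, which gives part 2. For $\alpha=1$, it holds whenever $k>1/(2-\beta)$, which gives part 3. $\square$

The battery values and power levels in these networks grow linearly with the number of nodes. Theorem 4 also limits the mechanism proposed in [13], in which a central authority computes an initial tree and selfish users then improve their routes. In single-way broadcast, no such process that ends in polynomial time can guarantee a ratio below $5/2$, unless P = NP.

## 6 Hub Digraphs: A Matching Upper Bound

We turn to show that Theorem 3 is exact on hub digraphs. Each node $v$ is given an integer bound $B(v)\ge0$. An arc $(u,v)$ is *usable* if $w(u,v)\le B(u)$. We denote by $w_{\max}(v)$ the largest weight of a usable arc leaving $v$, or zero if there is none.

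We need the rounding theorem of Lenstra, Shmoys and Tardos [12]. Consider the linear program, with variables on the eligible machine–job pairs,

$$\sum_u \xi_{uj}=1\ \text{ for each job } j,\qquad \sum_j w_{uj}\,\xi_{uj}\le B(u)\ \text{ for each machine } u,\qquad \xi\ge0. \tag{2}$$

Any vertex $\xi$ of this program can be rounded in polynomial time to a schedule of all the jobs. In this schedule, machine $u$ receives the jobs with $\xi_{uj}=1$, and at most one further job, which has $0<\xi_{uj}<1$.

Fix a hub $h_K$ for each strongly connected component $K$ of $D$, where components are taken with respect to all arcs. An *entry* of $K$ is a usable arc $(u,v)$ with $u\notin K$ and $v\in K$, such that $h_K$ is reachable from $v$ over usable arcs inside $K$. The algorithm schedules one entry for each component, and then walks from the entry to the hub.

---

**Algorithm 1** Weighted Bounded Out-Degrees in a Hub Digraph

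1. If the hub of the root's component is not reachable from $r$ over usable arcs, report infeasibility.
2. Create a machine for each node, and a job for each component $K$ not containing $r$. Job $K$ is eligible on the tails of its entries. Its weight on $u$ is the least weight of an entry of $K$ leaving $u$.
3. If program (2) is infeasible, report infeasibility. Otherwise, round a vertex of (2), and take the corresponding entry of each component.
4. In each component $K$, take a simple path of usable arcs to $h_K$, starting at the head of the chosen entry, or at $r$ if $r\in K$.
5. Add all arcs of weight zero, and return a spanning arborescence contained in the arcs taken.

---

**Theorem 5.** *On a hub digraph with integer bounds, Algorithm 1 runs in polynomial time. It either correctly reports that no spanning arborescence meets the bounds, or returns one in which every node $v$ of positive load has load at most $B(v)+2w_{\max}(v)-1$.*

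**Proof.** Suppose that an arborescence $T^*$ meets the bounds. All its arcs are usable, so Step 1 does not report infeasibility. A directed path cannot return to a strongly connected component that it has left. Hence, for $r\notin K$, the path of $T^*$ from $r$ to $h_K$ contains an entry of $K$. Entries of different components are different arcs, so they yield an integral solution of (2). A report of infeasibility is therefore correct.

If no such report is made, every node is reachable from $r$ over the arcs taken. This follows by induction along a topological order of the components. The tail of the entry of $K$ lies in an earlier component, Step 4 leads to $h_K$, and Step 5 reaches the rest of $K$.

Consider a node $v$ of positive load. Only usable arcs are taken, so $w_{\max}(v)\ge1$. If the rounding gives $v$ a further job of positive weight, then the jobs with $\xi_{vj}=1$ weigh strictly less than $B(v)$. By integrality, they weigh at most $B(v)-1$. In every case, then, the chosen entries leaving $v$ weigh at most $B(v)+w_{\max}(v)-1$. Step 4 adds at most one arc leaving $v$, of weight at most $w_{\max}(v)$, and Step 5 adds no weight. $\square$

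**Corollary 1.** *Consider WBD-A on hub digraphs.*

1. *For integer weights at most $k$, where $k\ge2$, a maximum load of at most $\mathrm{OPT}+2k-1$ is achievable in polynomial time. A guarantee of $\mathrm{OPT}+2k-2$ is not, unless P = NP.*
2. *For weights in $\{0,1,2\}$, ratio $5/2$ is achievable in polynomial time. No smaller constant ratio is, unless P = NP.*

**Proof.** The negative statements follow from Theorem 3. For the positive ones, give all nodes a common integer bound $B$. By binary search, find a value $B$ for which Algorithm 1 succeeds, such that either $B=0$ or the algorithm reports infeasibility for $B-1$. Then $B\le\mathrm{OPT}$, and part 1 follows from Theorem 5.

For part 2, recall that $w_{\max}(v)\le B$. The maximum load is thus 0 if $B=0$, at most 2 if $B=1$, and at most $B+3\le5B/2$ if $B\ge2$. $\square$

For arbitrary integer weights, the same algorithm has ratio 3 on hub digraphs. More generally, Step 3 can be replaced by any $\rho$-approximation for makespan on unrelated machines, trying each arc weight as the threshold for usability. When the threshold is the largest arc weight in an optimal arborescence, the entries contribute at most $\rho\cdot\mathrm{OPT}$ to each node, and Step 4 contributes at most $\mathrm{OPT}$. This gives ratio $1+\rho$. Consequently, raising our bound of $5/2$ on hub digraphs, assuming only P ≠ NP, would also raise the bound of $3/2$ for makespan under that assumption.

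## 7 Conclusions

We have studied the limits of approximating the lifetime of a single-way broadcast tree with directional antennas. Unless P = NP, the best polynomial-time ratio is at least $5/2$, and the additive error cannot be kept to $\beta$ links for any constant $\beta<2$. Both bounds arise because one node can be forced to pay for an arc inside its strongly connected component and, in addition, for the error of a scheduling problem. On hub digraphs these are the only two losses, and we determined the additive error exactly for every maximum integer weight $k\ge2$.

Our results do not determine the best ratio in general networks. One possible route to a higher lower bound is a stronger version of Lemma 1. The $2-\epsilon$ hardness of makespan in [3] cannot simply be substituted for it, since our reduction needs a gap that survives dropping a constant fraction of the jobs. We do not know whether such a gap can exceed $3/2$.

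Finally, our construction relies on links that only one endpoint can afford to use, and on powers that need not be geometric. It therefore gives no new bound for the two-way problem of [13], or for nodes placed in the plane. Whether the two-way problem is also hard to approximate beyond factor 2 is a natural next question.
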